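\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[english]{babel}
\usepackage{times}
\usepackage[T1]{fontenc}

\newtheorem{thm}{\bf{Theorem}}[section]
\newtheorem{lem}[thm]{\bf{Lemma}}
\newtheorem{df}[thm]{\bf{Definition}}
\newtheorem{cor}[thm]{\bf{Corollary}}
\newtheorem{rem}[thm]{\bf{Remark}}
\newtheorem{prop}[thm]{\bf{Proposition}}
\theoremstyle{definition}
\newtheorem{ex}[thm]{\bf{Example}}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\begin{document}
\title{A Helly Theorem for the Minimizers of the NC-Proximal Average}
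\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The NC-proximal average combines $m$ nonconvex functions on $\R^n$ according to a vector of weights, and its set of minimizers can be discontinuous in those weights. We ask how many of the functions are needed to detect a discontinuity. For proper, lsc, level-bounded functions the answer is $n+2$: if the minimizers vary continuously for every subfamily of that size, then they do so for the whole family. We also prove that the discontinuities at positive weights, if there are any, form a set of Hausdorff codimension at most $n$. Examples show that both bounds are sharp, and that for the arithmetic average no fixed number of functions suffices.
\end{abstract}

\section{Introduction}\label{intro}
Bauschke, Lucet and Trienis \cite{howto} used the \emph{proximal average} to deform one convex function into another, and its theory for finite families was developed in \cite{proxbas}. Goebel, Hare and Wang \cite{optval} gave conditions under which its minimizer is unique and depends continuously on the weights. Hare \cite{proxave} introduced a version for two nonconvex functions, which Hare and Planiden \cite{ncpa} extended to any finite number. Chen, Wang and Planiden \cite{cwp} later studied a two-function variant that agrees with the classical average on convex functions.

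Let $f_1,\ldots,f_m:\R^n\to\R\cup\{\infty\}$ and $r>0$. The \emph{Moreau envelope} and the \emph{proximal point mapping} of a function $f$ are
$$e_rf(x):=\inf_y\left\{f(y)+\frac r2|y-x|^2\right\},\qquad P_rf(x):=\argmin_y\left\{f(y)+\frac r2|y-x|^2\right\}.$$
The \emph{NC-proximal average} of \cite{ncpa} is
\begin{equation}\label{eq:def}
PA_r(x,\lambda):=-e_{r+\delta(\lambda)}\left(-\sum_{i=1}^m\lambda_ie_rf_i\right)(x),
\end{equation}
where the weight $\lambda$ ranges over the simplex $\Lambda:=\{\lambda\in\R^m_+:\sum_i\lambda_i=1\}$, and $\delta\geq0$ is a continuous function that vanishes exactly at the vertices. Our subject is the mapping
$$\Phi(\lambda):=\argmin_xPA_r(x,\lambda).$$

The last result of \cite{ncpa} is an example in which $\Phi$ is multi-valued and discontinuous. It uses only two functions, which raises a question. Can a discontinuity require the joint action of many functions, or is there always a small subfamily whose minimizers are already discontinuous?

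We prove that $n+2$ functions always suffice, however large $m$ is (Theorem \ref{thm:helly}). No convexity, prox-regularity or uniqueness of minimizers is assumed. The number $n+2$ is best possible, although it exceeds the number in Helly's theorem by one. The result depends on the regularization in \eqref{eq:def}. For the arithmetic average of continuous functions on $\R^3$, every proper subfamily of an arbitrarily large family can have continuous minimizers while the family does not.

Our second result says that a discontinuity cannot be confined to a small set of weights. Near any discontinuity at which all weights are positive, the set of discontinuities has Hausdorff dimension at least $m-n-1$ (Theorem \ref{thm:size}). This bound is also best possible.

The closest earlier work comes from three directions. In multiobjective optimization, Pareto optimality can be reduced to subfamilies of $n+1$ objectives under convexity or quasiconvexity assumptions; see Ward \cite{ward} and Ehrgott and Nickel \cite{ehrgott}. Those results concern which points are optimal, and they need convex level sets. Next, the dimension of a linear space of functions with unique maximizers has been bounded by topological arguments \cite{botelho,barbosa}. These are similar in spirit to our Proposition \ref{prop:unique}, but they rely on the solution mapping being single-valued. Finally, singularities of semiconcave functions are known to propagate under conditions on the superdifferential \cite{acs,albano}. That theory applies to the optimal value $\min_xPA_r(x,\lambda)$. Theorem \ref{thm:size} needs no such condition, and it also covers discontinuities of $\Phi$ at which the optimal value is differentiable.

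\begin{rem}
By Proposition \ref{prop:basic} below, $\Phi$ is the same for every choice of $\delta\geq0$. Our results therefore hold for $\delta\equiv0$ as well, which is the choice made in \cite{proxbas,cwp}. It also follows that the minimizer mapping of a subfamily is the restriction of $\Phi$ to the corresponding face of $\Lambda$.
\end{rem}

Section \ref{prelim} collects the basic properties of $\Phi$. The reduction to $n+2$ functions is proved in Section \ref{reduction}, and the dimension bound in Section \ref{propagation}. Section \ref{examples} gives the examples that establish sharpness.

\section{Preliminaries}\label{prelim}
We write $q(x)=|x|^2$, and $\mathcal{H}^s$ for $s$-dimensional Hausdorff measure. A mapping is $\mathcal{C}^{1+}$ if its derivative is locally Lipschitz. The relative interior $\ri\Lambda$ consists of the weights with all entries positive, and $\partial\Lambda:=\Lambda\setminus\ri\Lambda$. Faces of $\Lambda$ are understood to be closed. For a set-valued mapping $F$ and a set $C$, we put $F(C):=\bigcup_{c\in C}F(c)$.

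\begin{df}
A function $f$ is \emph{level-bounded} if $\{x:f(x)\leq\alpha\}$ is bounded for every $\alpha\in\R$.
\end{df}

\begin{df}
A mapping $F$ with nonempty compact values is \emph{continuous at $c$ relative to $C$} if $F(c_k)\to F(c)$ in the Hausdorff metric whenever $c_k\to c$ in $C$. It is \emph{continuous on $C$} if this holds at every $c\in C$.
\end{df}

From now on, each $f_i$ is proper, lsc and level-bounded. Such a function is bounded below, so any $r>0$ may be used. We set
$$u_i:=e_rf_i,\qquad u:=(u_1,\ldots,u_m),\qquad V(\lambda):=\inf_x\langle\lambda,u(x)\rangle.$$
The mapping $u$ is finite and locally Lipschitz, and each $P_rf_i(x)$ is nonempty \cite[Thm 1.25, Ex 10.32]{rockwets}. The formula in part (a) below appears for convex functions in \cite[Lem 5.1]{ncpa}; see also \cite{cwp}.

\begin{prop}\label{prop:basic}
The following hold.
\begin{enumerate}
\item[(a)] For every $\lambda\in\Lambda$ we have $\Phi(\lambda)=\argmin_x\langle\lambda,u(x)\rangle\neq\emptyset$, and the graph of $\Phi$ is compact.
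\item[(b)] If $C\subset\ri\Lambda$ is compact, then $u$ agrees on $\Phi(C)$ with a $\mathcal{C}^{1+}$ mapping $\R^n\to\R^m$.
\end{enumerate}
\end{prop}
\textbf{Proof:} If $u_i(x)\leq\alpha$ and $y\in P_rf_i(x)$, then $f_i(y)\leq\alpha$ and $\frac r2|y-x|^2\leq\alpha-\inf f_i$. Hence $u_i$ is level-bounded. So is $\langle\lambda,u\rangle\geq\min_iu_i$, which therefore attains its minimum. Each of its minimizers satisfies $\min_iu_i(x)\leq\max_iu_i(0)$. Since $u$ is continuous, the mapping $\lambda\mapsto\argmin\langle\lambda,u\rangle$ has compact graph.

For each $x$ choose $g_i(x)\in r(x-P_rf_i(x))$. By the definition of the envelope,
\begin{equation}\label{eq:upper}
R_i(x,z):=u_i(z)-u_i(x)-\langle g_i(x),z-x\rangle\leq\frac r2|z-x|^2\quad\mbox{for all }z.
\end{equation}
Let $x$ minimize $\langle\lambda,u\rangle$. Averaging \eqref{eq:upper} and letting $z\to x$ shows that $\sum_i\lambda_ig_i(x)=0$. Consequently,
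\begin{equation}\label{eq:sandwich}
0\leq\langle\lambda,u(z)\rangle-V(\lambda)=\sum_{i=1}^m\lambda_iR_i(x,z)\leq\frac r2|z-x|^2\quad\mbox{for all }z.
\end{equation}
For every $x'$ we have
$$PA_r(x',\lambda)=\sup_z\left\{\langle\lambda,u(z)\rangle-\frac{r+\delta(\lambda)}2|z-x'|^2\right\}\geq\langle\lambda,u(x')\rangle\geq V(\lambda),$$
and \eqref{eq:sandwich} gives equality throughout when $x'$ minimizes $\langle\lambda,u\rangle$. This proves (a).

For (b), let $\eta>0$ be a lower bound for all entries of all weights in $C$, and put $\kappa:=r/(2\eta)$. By \eqref{eq:upper} and \eqref{eq:sandwich},
$$|R_i(x,z)|\leq\kappa|z-x|^2\quad\mbox{for all }x\in\Phi(C),\ z\in\R^n.$$
For $x,x'\in\Phi(C)$, we apply this bound to the identity
$$\langle g_i(x')-g_i(x),h\rangle=R_i(x,x'+h)-R_i(x,x')-R_i(x',x'+h)$$
with $|h|=|x'-x|$, and obtain $|g_i(x')-g_i(x)|\leq6\kappa|x'-x|$. These two estimates are the hypotheses of the $\mathcal{C}^{1+}$ Whitney extension theorem \cite[Ch VI, Thm 4]{stein} on the compact set $\Phi(C)$.\qed

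\section{Reduction to Subfamilies}\label{reduction}
The aim of this section is to show that, on a set of weights of large enough dimension, every set of minimizers already occurs on the boundary. Continuity can then be carried from the boundary to the inside. We need this both for faces and for slices of $\Lambda$.

\begin{df}
A \emph{region} is a nonempty set $W\subset\Lambda$ that is open in an affine subspace $A$ of positive dimension. We write $\partial W$ for its boundary in $A$, $L$ for the linear subspace parallel to $A$, and $u_L(x)$ for the orthogonal projection of $u(x)$ onto $L$. The region is \emph{reducible} if for every $\lambda\in W$ there exists $\mu\in\partial W$ with $\Phi(\lambda)\subset\Phi(\mu)$.
\end{df}

\begin{df}
A weight $\lambda$ is \emph{$L$-balanced} if $u_L$ is constant on $\Phi(\lambda)$, and \emph{balanced} if $u$ is constant on $\Phi(\lambda)$.
\end{df}

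For $\lambda,\mu\in A$ we have
\begin{equation}\label{eq:affine}
\langle\mu,u\rangle=\langle\lambda,u\rangle+\langle\mu-\lambda,u_L\rangle.
\end{equation}
Thus $\lambda\in A\cap\Lambda$ is $L$-balanced if and only if $\langle\mu,u\rangle$ is constant on $\Phi(\lambda)$ for every $\mu\in A$. In particular, the two notions of balance coincide when $A=\aff\Lambda$.

\begin{lem}\label{lem:balanced}
Let $W$ be a region and let $\lambda,\mu\in A\cap\Lambda$.
\begin{enumerate}
\item[(a)] If $\Phi$ is continuous at $\lambda$ relative to $A\cap\Lambda$, then $\lambda$ is $L$-balanced.
\item[(b)] If $\lambda$ is $L$-balanced and $\Phi(\mu)\subset\Phi(\lambda)$, then $\Phi(\mu)=\Phi(\lambda)$.
\end{enumerate}
\end{lem}
\textbf{Proof:} (a) Let $x,x'\in\Phi(\lambda)$ and $\nu\in W$. By continuity there are points $x_t\in\Phi((1-t)\lambda+t\nu)$ with $x_t\to x$ as $t\searrow0$. They satisfy
$$(1-t)\langle\lambda,u(x_t)-u(x')\rangle+t\langle\nu,u(x_t)-u(x')\rangle\leq0.$$
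The first term is nonnegative, so $\langle\nu,u(x_t)\rangle\leq\langle\nu,u(x')\rangle$. Letting $t\searrow0$, and then exchanging $x$ and $x'$, gives $\langle\nu,u(x)\rangle=\langle\nu,u(x')\rangle$. The differences of points of $W$ span $L$, so $u_L(x)=u_L(x')$.

(b) The function $\langle\mu,u\rangle$ is constant on $\Phi(\lambda)$ and attains its global minimum there. Hence $\Phi(\lambda)\subset\Phi(\mu)$.\qed\medskip

Given a region, we define
$$S(\lambda):=\conv u_L(\Phi(\lambda))\quad\mbox{for }\lambda\in A\cap\Lambda.$$
The graph of $S$ is compact, by Proposition \ref{prop:basic} and Carath\'eodory's theorem. Write $p\in S(\lambda)$ as a convex combination $\sum_jt_ju_L(x_j)$ with $x_j\in\Phi(\lambda)$ and $t_j>0$. For $\mu\in A\cap\Lambda$, equation \eqref{eq:affine} yields
\begin{equation}\label{eq:super}
V(\lambda)+\langle p,\mu-\lambda\rangle-V(\mu)=\sum_jt_j\big(\langle\mu,u(x_j)\rangle-V(\mu)\big)\geq0.
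\end{equation}
If $p\in S(\mu)$ as well, then exchanging $\lambda$ and $\mu$ gives the opposite inequality. Therefore
\begin{equation}\label{eq:equal}
\mbox{\eqref{eq:super} is an equality}\iff x_j\in\Phi(\mu)\mbox{ for all }j\iff p\in S(\mu).
\end{equation}
The next proof tilts a supporting hyperplane of $V$, as in the usual proof of Aleksandrov's maximum principle.

\begin{lem}\label{lem:omega}
If the region $W$ is not reducible, then there is a nonempty, bounded, open subset $\Omega$ of $L$ such that $\Omega\subset S(W)$ and $\partial\Omega\subset S(\partial W)$.
\end{lem}
\textbf{Proof:} The sets $S(\overline W)$ and $S(\partial W)$ are compact. Let $\Omega:=S(\overline W)\setminus S(\partial W)$, which is a bounded subset of $S(W)$.

Let $p\in\Omega$, say $p\in S(\lambda)$ with $\lambda\in W$. By \eqref{eq:super} and \eqref{eq:equal}, the value of $V-\langle p,\cdot\rangle$ at $\lambda$ exceeds its maximum over $\partial W$. The same is true of $V-\langle p',\cdot\rangle$ for all $p'\in L$ near $p$, so this function attains its maximum over $\overline W$ at some $\lambda'\in W$. Danskin's formula for the directional derivative of a minimum \cite[Thm 10.31]{rockwets} gives
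$$\min_{s\in S(\lambda')}\langle s,h\rangle=V'(\lambda';h)\leq\langle p',h\rangle\quad\mbox{for all }h\in L,$$
and so $p'\in S(\lambda')$ by separation. Since $S(\partial W)$ is closed, $\Omega$ is open. It follows that $\partial\Omega\subset S(\overline W)\setminus\Omega=S(\partial W)$.

Suppose that $\Omega=\emptyset$. Given $\lambda\in W$, choose $p\in\ri S(\lambda)$, and then $\mu\in\partial W$ with $p\in S(\mu)$. Because $p$ lies in the relative interior, any given $x\in\Phi(\lambda)$ occurs with a positive coefficient in some representation of $p$. By \eqref{eq:equal}, $x\in\Phi(\mu)$. Thus $W$ is reducible, contrary to assumption.\qed

\begin{cor}\label{cor:reducible}
A region $W$ is reducible in each of the following cases:
\begin{enumerate}
\item[(a)] $\dim L\geq n+1$ and every point of $W$ is $L$-balanced,
\item[(b)] $\dim L\geq n+2$ and every point of $\partial W$ is $L$-balanced.
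\end{enumerate}
\end{cor}
\textbf{Proof:} A locally Lipschitz image of $\R^n$ in a space of higher dimension has measure zero, and hence empty interior. Suppose that $W$ is not reducible, and take $\Omega$ from Lemma \ref{lem:omega}. In case (a) we get $\Omega\subset u_L(\R^n)$, which is impossible. In case (b) we get $\partial\Omega\subset u_L(\R^n)$. Let $\pi$ be the orthogonal projection of $L$ onto one of its hyperplanes. Every line that meets $\Omega$ also meets $\partial\Omega$, so the open set $\pi(\Omega)$ lies in $\pi(u_L(\R^n))$. This is again impossible.\qed

\begin{lem}\label{lem:transfer}
Let $W$ be a reducible region. If $\Phi$ is continuous on $\partial W$ and every point of $\partial W$ is $L$-balanced, then $\Phi$ is continuous on $\overline W$.
\end{lem}
\textbf{Proof:} By Lemma \ref{lem:balanced}(b), for each $\lambda\in\overline W$ there is $\mu\in\partial W$ with $\Phi(\lambda)=\Phi(\mu)$. In particular, every point of $\overline W$ is $L$-balanced. Let $\lambda^k\to\lambda$ in $\overline W$, and choose $\mu^k\in\partial W$ with $\Phi(\lambda^k)=\Phi(\mu^k)$. Every subsequence has a further subsequence along which $\mu^k\to\mu\in\partial W$, and then $\Phi(\lambda^k)\to\Phi(\mu)$. Since the graph of $\Phi$ is closed, $\Phi(\mu)\subset\Phi(\lambda)$, and Lemma \ref{lem:balanced}(b) gives equality. Hence $\Phi(\lambda^k)\to\Phi(\lambda)$.\qed\medskip

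One difficulty remains. Continuity on a face says nothing directly about the functions whose weights vanish on that face, so Lemma \ref{lem:balanced}(a) does not make its points balanced. For this reason the next proof uses Corollary \ref{cor:reducible} twice.

\begin{thm}\textbf{[Helly theorem for $\Phi$]}\label{thm:helly}
Let $f_1,\ldots,f_m:\R^n\to\R\cup\{\infty\}$ be proper, lsc and level-bounded, and let $r>0$. If $\Phi$ is continuous on every face of $\Lambda$ with at most $n+2$ vertices, then $\Phi$ is continuous on $\Lambda$. In that case, every set $\Phi(\lambda)$ equals $\Phi(\mu)$ for some weight $\mu$ with at most $n+1$ nonzero entries.
\end{thm}
\textbf{Proof:} We prove continuity by induction on $m$. There is nothing to show for $m\leq n+2$, so let $m\geq n+3$. By the induction hypothesis, $\Phi$ is continuous on each facet $\Lambda_j:=\{\lambda\in\Lambda:\lambda_j=0\}$. The facets are closed and finite in number, so $\Phi$ is continuous on $\partial\Lambda$.

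We claim that every point of $\partial\Lambda$ is balanced. Consider the region $\ri\Lambda_j$, with parallel subspace $L_j$. By Lemma \ref{lem:balanced}(a), each $\lambda\in\Lambda_j$ is $L_j$-balanced, which means that $u_i$ is constant on $\Phi(\lambda)$ for all $i\neq j$. A weight that lies in two different facets is therefore balanced. Any other $\lambda\in\partial\Lambda$ lies in some $\ri\Lambda_j$. This region has dimension $m-2\geq n+1$, so it is reducible by Corollary \ref{cor:reducible}(a). Thus $\Phi(\lambda)\subset\Phi(\mu)$ for some $\mu$ lying in two facets, and $\lambda$ is balanced too.

The region $\ri\Lambda$ has dimension $m-1\geq n+2$. By the claim and Corollary \ref{cor:reducible}(b) it is reducible, and Lemma \ref{lem:transfer} shows that $\Phi$ is continuous on $\Lambda$.

For the last statement, suppose that $\lambda$ has at least $n+2$ nonzero entries. All weights are balanced, by Lemma \ref{lem:balanced}(a). Corollary \ref{cor:reducible}(a) therefore applies to the relative interior of the smallest face containing $\lambda$. Together with Lemma \ref{lem:balanced}(b), it gives a weight with fewer nonzero entries and the same minimizers. We repeat this until at most $n+1$ nonzero entries remain.\qed\medskip

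When the minimizers are unique, one function fewer is enough and the proof is much shorter.

\begin{prop}\label{prop:unique}
If $\Phi$ is single-valued on every face of $\Lambda$ with at most $n+1$ vertices, then $\Phi$ is single-valued and continuous on $\Lambda$.
\end{prop}
\textbf{Proof:} A single-valued mapping with compact graph is continuous. By induction we may assume that $m\geq n+2$ and that $\Phi$ is single-valued on $\partial\Lambda$. Fix $\lambda\in\ri\Lambda$. For a unit vector $h$ parallel to $\Lambda$, let $\mu(h)$ be the point where the ray $\lambda+\R_+h$ meets $\partial\Lambda$. Then $h\mapsto\Phi(\mu(h))$ maps a sphere of dimension $m-2\geq n$ continuously into $\R^n$. By the Borsuk--Ulam theorem, $\Phi(\mu(h))=\Phi(\mu(-h))=\{x\}$ for some $h$ and $x$. Since $\lambda$ is a convex combination of $\mu(h)$ and $\mu(-h)$, Proposition \ref{prop:basic}(a) gives $\Phi(\lambda)=\{x\}$.\qed

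\section{Propagation of Discontinuities}\label{propagation}
We now turn to the size of the set
$$D:=\{\lambda\in\ri\Lambda:\Phi\mbox{ is not continuous at }\lambda\mbox{ relative to }\Lambda\}.$$
Corollary \ref{cor:reducible}(b) uses only the Lipschitz continuity of $u$, and it falls one dimension short of the sharp bound. To gain that dimension we use the second-order information in Proposition \ref{prop:basic}(b), together with three known results. The first is a special case of Moreira's form of the Morse--Sard theorem.

\begin{thm}\cite{moreira}\label{thm:sard}
Let $n\geq2$ and let $w:\R^n\to\R^{n+1}$ be $\mathcal{C}^{1+}$. Then the image under $w$ of $\{x:\rank\nabla w(x)\leq n-2\}$ has $\mathcal{H}^{n-1}$-measure zero.
\end{thm}

\begin{thm}\cite[Ch IV, VI, VII]{hw}\label{thm:dim}
Let $K$ and $E$ be compact subsets of Euclidean spaces, and let $\dim$ denote topological dimension, with $\dim\emptyset=-1$.
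\begin{enumerate}
\item[(a)] If $k\geq0$ is an integer and $\mathcal{H}^k(E)=0$, then $\dim E\leq k-1$.
\item[(b)] If there is a continuous mapping $K\to E$ with finite fibers, then $\dim K\leq\dim E$.
\item[(c)] The boundary of a nonempty, bounded, open subset of $\R^n$ has dimension $n-1$.
\end{enumerate}
\end{thm}

\begin{thm}\cite[Sec 6.9]{spanier}\label{thm:duality}
Let $M\subset\R^d$ be open and let $O$ be a relatively closed subset of $M$. Then $H_j(M,M\setminus O)\cong\check H^{d-j}_c(O)$, where $H_j$ is singular homology and $\check H_c^{d-j}$ is \v{C}ech cohomology with compact supports, both with integer coefficients.
\end{thm}

The next lemma says that a $\mathcal{C}^{1+}$ open image of a compact subset of $\R^n$ cannot separate $\R^{n+1}$. The idea of studying differentiable open mappings through Sard's theorem and dimension theory goes back to Church \cite{church}, who considered mappings of manifolds. Here neither the domain nor the image is assumed to be a manifold.

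\begin{lem}\label{lem:open}
Let $w:\R^n\to\R^{n+1}$ be $\mathcal{C}^{1+}$ and let $X\subset\R^n$ be compact. Suppose that $F(y):=X\cap w^{-1}(y)$ is continuous on $w(X)$. Then $w(X)$ does not contain the boundary of any nonempty, bounded, open set $\Omega\subset\R^{n+1}$.
\end{lem}
\textbf{Proof:} Suppose that $\partial\Omega\subset w(X)$. Replacing $\Omega$ by $\inte\overline\Omega$ can only shrink its boundary. We may therefore assume that every point of $Z:=\partial\Omega$ is a limit both of points of $\Omega$ and of points outside $\overline\Omega$. The set
$$E:=w(\{x\in X:\rank\nabla w(x)\leq n-2\})$$
is compact, and $\mathcal{H}^{n-1}(E)=0$ by Theorem \ref{thm:sard}. (For $n=1$ it is empty.)\smallskip

\emph{Step 1. If $\bar y\in Z\setminus E$ and $F(\bar y)$ is finite, then every $\bar x\in F(\bar y)$ is the center of an open ball $N\subset F(Z)$ on which $w$ is injective.}

The kernel of $\nabla w(\bar x)$ has dimension at most one, so there is a linear function $\ell:\R^n\to\R$ such that $(w,\ell)$ has injective derivative at $\bar x$. Choose a closed ball $N_0$ about $\bar x$ on which $(w,\ell)$ is injective and which contains no other point of $F(\bar y)$. By the continuity of $F$, there is a compact neighborhood $Z_0$ of $\bar y$ in $Z$ such that $F(y)$ meets $N_0$ and misses $\partial N_0$ for all $y\in Z_0$. Then $y\mapsto F(y)\cap N_0$ is continuous on $Z_0$.

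The function $\ell$ is injective on $F(y)\cap N_0$, so it has a unique minimizer $s(y)$ there. It follows that $s:Z_0\to\R^n$ is continuous, with $s(\bar y)=\bar x$ and $w(s(y))=y$. Thus $s$ is a homeomorphism onto the compact set $s(Z_0)$.

Take an open ball $N$ about $\bar x$ so small that $w(N)\cap Z$ lies in the interior of $Z_0$ relative to $Z$. Then $O:=s^{-1}(N)$ is open in $Z$, and $s(O)=N\cap s(Z_0)$ is closed in $N$. The set $M:=\R^{n+1}\setminus(Z\setminus O)$ is open, and $O=Z\cap M$ is closed in $M$. Two applications of Theorem \ref{thm:duality} give
$$H_0(N,N\setminus s(O))\cong\check H^n_c(s(O))\cong\check H^n_c(O)\cong H_1(M,M\setminus O).$$
A small ball about $\bar y$ lies in $M$, and it contains a point of $\Omega$ and a point outside $\overline\Omega$. These two points lie in different components of $M\setminus O=\R^{n+1}\setminus Z$. Hence $H_0(M\setminus O)\to H_0(M)$ is not injective, and $H_1(M,M\setminus O)\neq0$ by exactness. So $H_0(N,N\setminus s(O))\neq0$. Since $N$ is path-connected, this forces $N=s(O)$, which proves Step 1.\smallskip

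\emph{Step 2. There is a nonempty, bounded, open set $U\subset\R^n$ such that $w$ maps $\partial U$ into $E$ with finite fibers.}

The projection of $Z$ onto a hyperplane contains that of $\Omega$, so $\mathcal{H}^n(Z)>0$. We also have $\mathcal{H}^n(E)=0$. Since $w$ is Lipschitz near $X$, the area formula shows that $F(y)$ is finite for $\mathcal{H}^n$-almost every $y$. Hence, for some integer $k$, the set
$$G:=\{y\in Z\setminus E:F(y)\mbox{ has at most }k\mbox{ points}\}$$
is nonempty.

Let $\bar y\in G$, and take the balls from Step 1 about the points of $F(\bar y)$. For $y\in Z$ near $\bar y$ these balls cover $F(y)$, and each contains at most one point of it. Thus $G$ is open in $Z$. As the balls lie in $F(Z)$ and $w$ is continuous, $U:=F(G)$ is open in $\R^n$. It is also nonempty and bounded.

Let $x\in\partial U$. Then $x\in X\setminus U$, so $w(x)\in\overline G\setminus G$. The set $F(w(x))$ is a Hausdorff limit of sets with at most $k$ points, so it has at most $k$ points. Since $w(x)\in Z\setminus G$, we must have $w(x)\in E$. This proves Step 2.\smallskip

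Theorem \ref{thm:dim} now gives $n-1=\dim\partial U\leq\dim E\leq n-2$, a contradiction.\qed

\begin{prop}\label{prop:inward}
Let $W$ be a region with $\dim L\geq n+1$ and $\overline W\subset\ri\Lambda$. If $\Phi$ is continuous relative to $A\cap\Lambda$ at every point of $\partial W$, then the same is true at every point of $W$.
\end{prop}
\textbf{Proof:} The points of $\partial W$ are $L$-balanced, by Lemma \ref{lem:balanced}(a). By Lemma \ref{lem:transfer}, it suffices to prove that $W$ is reducible. If $\dim L\geq n+2$ this is Corollary \ref{cor:reducible}(b), so let $\dim L=n+1$.

For $\mu\in\partial W$ write $S(\mu)=\{p(\mu)\}$. The mapping $p$ has compact graph, so it is continuous. Let $X:=\Phi(\partial W)$. By Proposition \ref{prop:basic}(b), $u_L$ agrees on $X$ with a $\mathcal{C}^{1+}$ mapping $w:\R^n\to L$, and $w(X)=S(\partial W)$. Define $F$ as in Lemma \ref{lem:open}. If $x\in X$ and $u_L(x)=p(\mu)$, then $x\in\Phi(\mu)$ by \eqref{eq:equal}. Hence
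$$F(p(\mu))=\Phi(\mu)\quad\mbox{for all }\mu\in\partial W.$$
A continuous surjection between compact metric spaces is a quotient mapping, so the continuity of $F\circ p$ implies that of $F$. By Lemma \ref{lem:open}, $S(\partial W)$ contains the boundary of no nonempty, bounded, open subset of $L$. By Lemma \ref{lem:omega}, $W$ is reducible.\qed

\begin{thm}\textbf{[Size of the discontinuity set]}\label{thm:size}
Let $m\geq n+2$, let $f_1,\ldots,f_m:\R^n\to\R\cup\{\infty\}$ be proper, lsc and level-bounded, and let $r>0$. Suppose that $\bar\lambda\in D$ and that the open ball $B_\rho(\bar\lambda)$ of $\aff\Lambda$ is contained in $\Lambda$. Then
$$\mathcal{H}^{m-n-1}\big(D\cap B_\rho(\bar\lambda)\big)\geq c\,\rho^{m-n-1},$$
where $c>0$ depends only on $m$ and $n$.
\end{thm}
\textbf{Proof:} Let $L$ range over the $(n+1)$-dimensional linear subspaces parallel to $\Lambda$, with the rotation-invariant probability measure. We claim that there is $\lambda^0\in B_{\rho/2}(\bar\lambda)$ such that the sphere
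$$\Sigma(L,t):=\{\lambda^0+h:h\in L,\ |h|=t\}$$
meets $D$ for almost every $L$ and every $t\in(0,\rho/2)$.

Suppose first that some $\lambda^0\in B_{\rho/2}(\bar\lambda)$ is not balanced. Then there are $x,x'\in\Phi(\lambda^0)$ such that $u(x)-u(x')$ is not orthogonal to $\aff\Lambda$. For almost every $L$ this vector is not orthogonal to $L$, so $\lambda^0$ is not $L$-balanced. By Lemma \ref{lem:balanced}(a), $\Phi$ is then discontinuous at $\lambda^0$ relative to $(\lambda^0+L)\cap\Lambda$. Proposition \ref{prop:inward}, applied to the ball bounded by $\Sigma(L,t)$, gives a point of $\Sigma(L,t)$ with the same property. That point belongs to $D$.

Suppose instead that every point of $B_{\rho/2}(\bar\lambda)$ is balanced. Take $\lambda^0:=\bar\lambda$, and fix $L$ and $t$. Choose $\lambda^k\to\bar\lambda$ such that the Hausdorff distance from $\Phi(\lambda^k)$ to $\Phi(\bar\lambda)$ is bounded away from zero. For large $k$, the closed ball of radius $t$ about $\lambda^k$ in $\lambda^k+L$ lies in $B_{\rho/2}(\bar\lambda)$. By Corollary \ref{cor:reducible}(a) and Lemma \ref{lem:balanced}(b), its boundary contains a point $\mu^k$ with $\Phi(\mu^k)=\Phi(\lambda^k)$. Along a subsequence, $\mu^k\to\mu\in\Sigma(L,t)$. If $\mu\notin D$, then $\Phi(\lambda^k)\to\Phi(\mu)$. The closed graph gives $\Phi(\mu)\subset\Phi(\bar\lambda)$, and Lemma \ref{lem:balanced}(b) gives equality. This contradicts the choice of $\lambda^k$, so $\mu\in D$ and the claim is proved.

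Now let $t$ be uniformly distributed on $(\rho/4,\rho/2)$ and independent of $L$. All the spheres $\Sigma(L,t)$ lie in $B_\rho(\bar\lambda)$. Cover $D\cap B_\rho(\bar\lambda)$ by countably many sets $D_j$ of diameter $\epsilon_j$, and discard those that meet none of these spheres. Each remaining $D_j$ contains a weight $\lambda^0+z_j$ with $|z_j|>\rho/4$. If $\Sigma(L,t)$ meets $D_j$, then
$$\big|t-|z_j|\big|\leq\epsilon_j\qquad\mbox{and}\qquad\dist(z_j,L)\leq\epsilon_j.$$
These two events are independent, and the first has probability at most $8\epsilon_j/\rho$. By rotation invariance, the probability of the second is the fraction of the unit sphere of $\R^{m-1}$ that lies within $\epsilon_j/|z_j|$ of a fixed subspace of codimension $m-n-2$. This is at most $K(\epsilon_j/\rho)^{m-n-2}$, where $K$ depends only on $m$ and $n$. By the claim,
$$1\leq8K\sum_j(\epsilon_j/\rho)^{m-n-1}.$$
As the cover was arbitrary, the theorem follows.\qed

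\begin{cor}
Let $m\geq n+2$. If $\Phi$ is continuous at every point of $\ri\Lambda$ outside a set of $\mathcal{H}^{m-n-1}$-measure zero, then it is continuous on $\ri\Lambda$. Moreover, $D$ never has an isolated point.
\end{cor}
\textbf{Proof:} By Theorem \ref{thm:size}, every neighborhood of a point of $D$ meets $D$ in a set of positive $\mathcal{H}^{m-n-1}$-measure, and $m-n-1\geq1$.\qed

\section{Examples}\label{examples}
It is convenient to build examples by prescribing the envelopes. The following lemma allows this. The functions it produces satisfy the convexity and Lipschitz conditions used in the stability theorem of \cite{ncpa}, so our bounds remain sharp under those conditions.

\begin{lem}\label{lem:realize}
Let $v_1,\ldots,v_m:\R^n\to\R$ be level-bounded $\mathcal{C}^2$ functions with bounded Hessians, and let $r>0$. Then there are finite, level-bounded functions $f_i$ such that $f_i+\frac r2q$ is convex, $P_rf_i$ is single-valued, $\Lip(P_rf_i-I)\leq\frac12$, and
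$$\Phi(\lambda)=\argmin_x\sum_{i=1}^m\lambda_iv_i(x)\quad\mbox{for all }\lambda\in\Lambda.$$
\end{lem}
\textbf{Proof:} Choose $\epsilon>0$ with $\epsilon\|\nabla^2v_i\|\leq r/2$ everywhere for all $i$, and set
$$f_i(y):=\max_x\left\{\epsilon v_i(x)-\frac r2|x-y|^2\right\}.$$
The expression in braces is strongly concave in $x$, so $f_i$ is finite. Also $f_i\geq\epsilon v_i$, and $f_i+\frac r2q$ is a supremum of affine functions. We have $f_i(y)+\frac r2|y-x|^2\geq\epsilon v_i(x)$, with equality exactly when $x$ attains the maximum, that is, when $y=x-\frac\epsilon r\nabla v_i(x)$. Hence $e_rf_i=\epsilon v_i$ and $P_rf_i=I-\frac\epsilon r\nabla v_i$. Proposition \ref{prop:basic}(a) completes the proof.\qed\medskip

By a \emph{penalty} for a nonempty compact set $X$ we mean a smooth function $\psi\geq0$ that vanishes exactly on $X$ and equals $q$ outside some ball. Every such set has one. Given vectors $a_1,\ldots,a_m$, we write $a(\lambda):=\sum_i\lambda_ia_i$.

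\begin{ex}[The number $n+2$ is sharp]\label{ex:sharp}
Let $n\geq1$ and $m=n+2$. Put $Q:=[-1,1]^n$, $X:=[0,4]^n$ and
$$\tau(x):=(\cos\pi x_1,\ldots,\cos\pi x_n)\in Q.$$
The set $X$ is the union of $4^n$ closed unit cubes with integer vertices, and $\tau$ maps each of them homeomorphically onto $Q$. We single out the adjacent cubes
$$C_1:=[1,2]^n\qquad\mbox{and}\qquad C_m:=[2,3]\times[1,2]^{n-1}.$$
For $i\in\{1,m\}$ let $\beta_i\geq0$ be smooth and positive exactly on $\inte C_i$, and let $\beta_i:=0$ for the other indices. Let $a_1,\ldots,a_{n+1}$ be the vertices of a simplex whose interior contains $Q$, and let $a_m:=a_1$. With a penalty $\psi$ for $X$, apply Lemma \ref{lem:realize} to
$$v_i(x):=|\tau(x)-a_i|^2+\psi(x)+\beta_i(x).$$
Up to a term independent of $x$, the weighted sum is $|\tau-a(\lambda)|^2+\psi+\lambda_1\beta_1+\lambda_m\beta_m$. Let $b(\lambda)$ be the projection of $a(\lambda)$ onto $Q$, and for each cube $C$ let $x_C(\lambda)$ be the point of $C$ that $\tau$ sends to $b(\lambda)$. Each $x_C$ is continuous on $\Lambda$. For $C=[0,1]^n$ the point $x_C(\lambda)$ minimizes all four terms at once. Hence $\Phi(\lambda)$ consists of those points $x_C(\lambda)$ at which $\lambda_1\beta_1+\lambda_m\beta_m$ vanishes. There are two cases.
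\begin{enumerate}
\item If $b(\lambda)\in\partial Q$, then each $x_C(\lambda)$ lies on $\partial C$, and all of these points belong to $\Phi(\lambda)$. Omitting one of $C_1$ and $C_m$ from the list of cubes does not change this set, because each boundary point of the omitted cube lies in another cube.
\item If $b(\lambda)\in\inte Q$, then $a(\lambda)=b(\lambda)$, so $\lambda_2,\ldots,\lambda_{n+1}$ and $\lambda_1+\lambda_m$ are all positive. Each $x_C(\lambda)$ lies in $\inte C$. It belongs to $\Phi(\lambda)$ unless $C=C_i$ for some $i\in\{1,m\}$ with $\lambda_i>0$.
\end{enumerate}
On the facets of $\Lambda$ we therefore have
$$\Phi(\lambda)=\begin{cases}
\{x_C(\lambda):C\neq C_m\}, & \lambda_1=0,\\
\{x_C(\lambda):\mbox{all }C\}, & \lambda_j=0\mbox{ for some }j\in\{2,\ldots,n+1\},\\
\{x_C(\lambda):C\neq C_1\}, & \lambda_m=0.
\end{cases}$$
So every subfamily of $n+1$ functions has continuous minimizers.

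Now choose a continuous path $\lambda(t)\in\ri\Lambda$, $t\in[0,1]$, with $a(\lambda(t))=(t,0,\ldots,0)$. The point $z:=(2,\frac32,\ldots,\frac32)$ belongs to $\Phi(\lambda(1))$. For $t<1$, the set $\Phi(\lambda(t))$ misses $C_1\cup C_m$, which is a neighborhood of $z$. Thus $\Phi$ is discontinuous at $\lambda(1)$, and $n+2$ cannot be replaced by $n+1$ in Theorem \ref{thm:helly}.
\end{ex}

\begin{ex}[Codimension $n$ is sharp]\label{ex:sphere}
Let $m\geq n+1$, and let $a_1,\ldots,a_m\in\R^n$ have the origin in the interior of their convex hull. With a penalty $\psi$ for the unit sphere, apply Lemma \ref{lem:realize} to
$$v_i(x):=\psi(x)-\frac{2\langle a_i,x\rangle}{1+|x|^2}.$$
Since $2|x|\leq1+|x|^2$, we have $\Phi(\lambda)=\{a(\lambda)/|a(\lambda)|\}$ when $a(\lambda)\neq0$. When $a(\lambda)=0$, the set $\Phi(\lambda)$ is the whole sphere. Thus $D=\{\lambda\in\ri\Lambda:a(\lambda)=0\}$, which is a nonempty convex set of dimension exactly $m-n-1$. For $m=n+1$, the mapping $\Phi$ is single-valued except at one point of $\ri\Lambda$. Hence $n+1$ cannot be lowered in Proposition \ref{prop:unique} or in Proposition \ref{prop:inward}.
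\end{ex}

\begin{ex}[The faces must be closed]
Let $n=1$ and $m\geq2$, and let $\psi$ be a penalty for $\{1,\ldots,m\}$. Choose smooth functions $\beta_i\geq0$ with bounded second derivatives such that $\sum_i\beta_i=1$ and $\beta_i(i)=1$. For $v_i:=\psi+\beta_i$ we have $\sum_i\lambda_iv_i\geq\min_i\lambda_i$, and the cases of equality give
$$\Phi(\lambda)=\{j:\lambda_j=\min_i\lambda_i\}.$$
This mapping is constant on the relative interior of each proper face, but it is discontinuous at the barycenter. So in Theorem \ref{thm:helly} it is not enough to test subfamilies at positive weights only, whatever their size.
\end{ex}

\begin{ex}[The arithmetic average has no such theorem]
Let $m\geq3$ and let $X\subset\R^3$ be the Menger universal curve. Wilson \cite{wilson} proved that every nondegenerate, locally connected metric continuum is the image of $X$ under a continuous open mapping. Let $h$ be such a mapping onto the unit sphere of $\R^{m-1}$, and extend it to a continuous mapping of $\R^3$ into the closed unit ball. Let $a_1,\ldots,a_m$ be the vertices of a simplex in $\R^{m-1}$ with barycenter $0$. The functions
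$$f_i(x):=\dist(x,X)-\langle a_i,h(x)\rangle$$
are continuous and level-bounded, and
$$\argmin_x\sum_{i=1}^m\lambda_if_i(x)=\begin{cases}
X\cap h^{-1}\big(a(\lambda)/|a(\lambda)|\big), & a(\lambda)\neq0,\\
X, & a(\lambda)=0.
\end{cases}$$
The fibers of a continuous open mapping between compact metric spaces vary continuously. These minimizers are therefore continuous away from the barycenter of $\Lambda$, and in particular on every proper face. Along each ray from the barycenter they form a fixed proper subset of $X$, so they are discontinuous at the barycenter. Here $n=3$ while $m$ is arbitrary.
\end{ex}

\section{Conclusion}
For proper, lsc, level-bounded functions on $\R^n$, the continuity of the minimizers of the NC-proximal average is decided by the subfamilies of $n+2$ functions, and their uniqueness by the subfamilies of $n+1$. On the line, triples decide continuity and pairs decide uniqueness. When continuity fails at a positive weight, it fails nearby on a set of codimension at most $n$. All three numbers are optimal in every dimension. We have not determined how far level-boundedness can be relaxed, or the best constant in Theorem \ref{thm:size}.

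\end{document}
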